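# Polynomial-Time Inference in Bayesian Networks with Stable Conditional Independencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of probabilistic inference under stable conditional independence (CI) is investigated. We call a Bayesian network stable if each variable remains independent of its earlier non-parents, given its parents, whichever later variables are observed. We show that, for networks with rational tables that are known to be stable, the probability of any evidence can be computed exactly in deterministic polynomial time. The treewidth may be arbitrary, and the tables may contain zeros. Finding a most probable outcome remains NP-hard for these networks, and inference is #P-hard if stability is assumed only for boundedly many observations. Finally, for evidence drawn from the model itself, we show that posteriors can be sampled approximately and efficiently when stability holds up to a polynomial factor, and when the tables of a stable network with known graph must be learned from data.

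*Key words:* conditional independence, stable conditional independence, Bayesian networks, probabilistic inference, computational complexity

## 1 Introduction

Conditional independence serves two purposes in a probabilistic system: it makes a probability measure small enough to store, and it makes queries cheap enough to answer. The first does not entail the second. A Bayesian network represents a measure by one table per variable, yet computing the probability of an observation from these tables is #P-hard [5,6].

One obstacle is that observations can destroy independence. Two independent causes typically become dependent once their common effect is known, a phenomenon called *explaining away* [4,13]. A conditional independence (CI) statement that survives all further observations is called *stable*. Such statements were studied by Matúš [2] and by de Waal and van der Gaag [3].

Niepert, Van Gucht, and Gyssens [1] proposed stable CI structures as a representation of independence that strictly generalizes Markov networks. They showed that these structures have perfect models and that their implication problem is coNP-complete. They closed with two challenges: learning such structures from data, and using them for probabilistic inference.

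For graphical models, the cost of inference is governed by treewidth. The junction tree algorithm is efficient when the treewidth is bounded [7]. Under complexity-theoretic assumptions, small treewidth is also essentially necessary for algorithms that must handle arbitrary tables on a given graph [8,9]. These results leave open whether independence information that no graph expresses can do better.

In this paper, we show that stable CI does. In particular, we prove that (1) exact inference takes polynomial time in every Bayesian network whose defining CI statements are known to be stable, so that without explaining away the cost of inference is polynomial in the cost of storage; (2) such networks include all junction tree models, but also measures all of whose Markov networks have treewidth linear in the number of variables; and (3) unless P = NP, the first result extends neither to most probable outcomes nor to networks that are stable under only boundedly many observations. We then give an approximate sampling algorithm, accurate on average over the evidence, for networks that are only approximately stable. It also applies when the graph of a stable network is known and its tables are estimated from data.

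Earlier methods that go beyond treewidth exploit context-specific independence [10], causal independence [11], or exchangeability [12]. The absence of explaining away at a single node was analyzed by Wellman and Henrion [13]. For strictly positive tables, result (1) can also be reached by eliminating variables and reading off each new table at a fixed reference assignment, in the spirit of the log-linear elimination of Tjelmeland and Austad [14]. When there are zeros, that approach needs assignments compatible with the evidence, and finding even one is NP-hard for general networks. Our algorithm avoids this difficulty by treating the evidence and its alternatives together. It maintains lower bounds on their probabilities, and it knows that the bounds are exact when they account for all of the probability mass.

## 2 Conditional Independence

Throughout, $S=\{1,\dots,n\}$ is a set of random variables whose finite domains have at most $q$ values each, and $[t]=\{1,\dots,t\}$. For $A\subseteq S$, we write $dom(A)$ for the set of assignments to $A$, and we identify an assignment with the event that it occurs. An *outcome* is an element of $dom(S)$. A *prefix* of length $t$, $0\le t\le n$, is an element of $dom([t])$. *Evidence* is an element of $dom(E)$ for some $E\subseteq S$.

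### *2.1 Stable CI Statements*

**Definition 1** *Let $A,B,C\subseteq S$ be pairwise disjoint. A probability measure $P$* satisfies *the CI statement $I(A,B|C)$ if $P(\mathbf c)P(\mathbf a,\mathbf b,\mathbf c)=P(\mathbf a,\mathbf c)P(\mathbf b,\mathbf c)$ for all assignments $\mathbf a,\mathbf b,\mathbf c$ to $A,B,C$. It satisfies the statement* stably *if it satisfies $I(A,B|C')$ for every $C'\supseteq C$ disjoint from $A\cup B$.*

**Definition 2** *A* stable CI structure *is a set of CI statements that is closed under implication, relative to discrete probability measures, and under such enlargements of the conditioning set.*

The set $\mathcal C(G)$ of separation statements of a Markov network $G$ is a stable CI structure [1]. We will also use the *weak union* rule, by which $I(A,B\cup D|C)$ implies $I(A,B|C\cup D)$ [4].

### *2.2 Bayesian Networks*

**Definition 3** *A* Bayesian network *consists of a parent set $pa(v)\subseteq[v-1]$ and a table of conditional probabilities $\theta_v(x_v|\mathbf x_{pa(v)})$ for each $v\in S$. Its measure is $P(\mathbf x)=\prod_v\theta_v(x_v|\mathbf x_{pa(v)})$. Its* local statements *are*
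$$c_v=I(v,\,[v-1]-pa(v)\mid pa(v)),\qquad v\in S.$$

By the chain rule, a measure is represented by a network with given parent sets if and only if it satisfies the local statements. The probability of a prefix of length $t$ is the product of the first $t$ factors, and is therefore easy to compute.

We write $N$ for the total number of table entries. When a network is the input of an algorithm, all entries are listed as rational numbers, and $\Lambda$ denotes the product of their denominators. The probability of every event is then a multiple of $1/\Lambda$, and $\log_2\Lambda$ is at most the input length.

## 3 Stable Bayesian Networks

**Definition 4** *A Bayesian network is* stable *if its measure satisfies every local statement stably.*

As in [1], we treat stability as knowledge about the measure. Our algorithms rely on it and do not test it.

### *3.1 Markov Networks and Stable Bayesian Networks*

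**Definition 5** *The* width along $1,\dots,n$ *of a stable CI structure $\mathcal C$ is the least $k$ for which there are parent sets of size at most $k$ whose local statements all belong to $\mathcal C$. The* width *of $\mathcal C$ is the minimum of this number over all orderings of the variables.*

Thus, every measure that satisfies a stable CI structure of width $k$ is represented by a stable network with at most $nq^{k+1}$ table entries.

**Proposition 6** *For every Markov network $G$, the width of $\mathcal C(G)$ is the treewidth of $G$.*

**Proof:** The statement $c_v$ belongs to $\mathcal C(G)$ if and only if $pa(v)$ contains every $u<v$ that is joined to $v$ by a path whose inner nodes are all greater than $v$. These nodes $u$ are the neighbors that $v$ has when it is eliminated in the order $n,\dots,1$ [18]. The treewidth is the minimum, over all orders, of the largest number of such neighbors.

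Junction tree models are therefore stable networks. The next two examples show that there are many others.

**Example 7** *A network in which every variable has at most one parent is stable, whatever its tables, because its local statements are separation statements of a forest. By weak union, enlarging parent sets preserves stability. Now take two stable networks on $S$, sample them independently, and give each variable the pair of its two values, under an arbitrary renaming. A CI statement that holds for both components holds for the pairs. Hence the result is stable with respect to the unions of the parent sets. Every directed acyclic graph is a union of such forests, so each one carries stable networks, including ones with zeros and with dependence along long paths.*

**Example 8** *Let $\mathcal T$ be a family of three-element subsets of $S$ such that each variable lies in at most three of them. Variable $v$ takes values $(j_v,\sigma_v)\in\{1,2,3\}\times\{-1,1\}$. We say that $v$* points to *the $j_v$-th triple containing it, if there is one. For $T\in\mathcal T$, let $\phi_T=1+\frac12\prod_{v\in T}\sigma_v$ if all members of $T$ point to $T$, and let $\phi_T=1$ otherwise. Put $P=6^{-n}\prod_T\phi_T$.*

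*For fixed $j_v$, at most one factor containing $v$ differs from $1$, and its average over $\sigma_v$ is $1$. Summing out $v$ therefore removes the factors containing $v$. It follows that $P$ is a probability measure with marginals*
$$P(\mathbf x_A)=6^{-|A|}\prod_{T\subseteq A}\phi_T(\mathbf x_T).$$
*Let $pa(v)$ consist of the at most six earlier variables that share a triple with $v$. For $A=[v]\cup F$, the factors containing $v$ involve no variable of $[v-1]-pa(v)$. Hence $P$ is the measure of a stable network, with tables $\theta_v=\frac16\prod_{T:\max T=v}\phi_T$.*

*Two members of a triple are dependent given all other variables, as one sees by letting all three members point to that triple. They are therefore adjacent in every Markov network for $P$. If $\mathcal T$ is obtained by adding a private third point to each edge of a cubic expander, then all of these Markov networks have treewidth $\Omega(n)$.*

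### *3.2 Stable Networks under Evidence*

The following lemma is the only property of stability that our algorithms use.

**Lemma 9** *Let $P$ satisfy the local statements of some parent sets stably, and let $\mathbf e\in dom(E)$ with $P(\mathbf e)>0$. Then $P(\cdot|\mathbf e)$ is the measure of a Bayesian network with the same parent sets.*

**Proof:** We show that $P(\cdot|\mathbf e)$ satisfies each $c_v$. If $v\in E$, then $v$ is constant under this measure, and there is nothing to prove. Otherwise, let $B=[v-1]-pa(v)$. By stability, $P$ satisfies $I(v,B\mid pa(v)\cup(E-[v]))$. By weak union, it satisfies $I(v,B-E\mid pa(v)\cup E)$. Since the variables in $E$ are constant under $P(\cdot|\mathbf e)$, the claim follows.

The lemma says that the posterior has small tables, but it does not say how to find them. That is the subject of the next section.

## 4 Computational Complexity of Exact Inference

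We first prove a result for measures that are accessible only through their prefix probabilities. Let $\mathcal F$ be a family of subsets of $S$ with $\emptyset\in\mathcal F$, and let $\|\mathcal F\|=\sum_{A\in\mathcal F}|dom(A)|$.

**Definition 10** *Evidence $\mathbf e$ is* $\mathcal F$-factorizing *for $P$ if, for each $t$, there are non-negative functions $\psi_A$ on $dom(A)$ such that, for all prefixes $\mathbf x$ of length $t$,*
$$P(\mathbf x,\mathbf e)=\prod_{A\in\mathcal F,\;A\subseteq[t]}\psi_A(\mathbf x_A).$$

The functions $\psi_A$ may depend on $t$ and $\mathbf e$, and they are not known to the algorithm.

With a prefix $\mathbf x$ of length $t$ we associate a vector $\chi(\mathbf x)\in\{0,1\}^{\|\mathcal F\|}$. It has a coordinate for each pair $(A,\mathbf a)$ with $A\in\mathcal F$ and $\mathbf a\in dom(A)$. This coordinate is $1$ if and only if $A\subseteq[t]$ and $\mathbf x_A=\mathbf a$. The next lemma is a form of the familiar binomial relations of factorized measures [15].

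**Lemma 11** *Let $\mathbf e$ be $\mathcal F$-factorizing for $P$. Let $\mathbf x,\mathbf x^1,\dots,\mathbf x^r$ be prefixes of the same length such that $P(\mathbf x^j,\mathbf e)>0$ for all $j$ and $\chi(\mathbf x)=\sum_j\alpha_j\chi(\mathbf x^j)$ for some real numbers $\alpha_j$. Then*
$$P(\mathbf x,\mathbf e)=\prod_jP(\mathbf x^j,\mathbf e)^{\alpha_j}.$$

**Proof:** Call a coordinate $(A,\mathbf a)$ *seen* if it is $1$ in some $\chi(\mathbf x^j)$. For such a coordinate, $\psi_A(\mathbf a)>0$. Let $\ell$ be the vector with entry $\ln\psi_A(\mathbf a)$ at each seen coordinate and $0$ elsewhere. Being a linear combination of the $\chi(\mathbf x^j)$, the vector $\chi(\mathbf x)$ vanishes at all unseen coordinates. Hence $P(\mathbf y,\mathbf e)=\exp\langle\ell,\chi(\mathbf y)\rangle$ holds for $\mathbf y=\mathbf x$ as well as for each $\mathbf y=\mathbf x^j$. The claim follows by linearity.

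**Example 12** *Let variables $1$ and $2$ be binary and have no parents in a stable network, and let $\mathcal F$ consist of $\emptyset$ and the sets $pa(v)\cup\{v\}$. Then $\chi(11)=\chi(10)+\chi(01)-\chi(00)$. The resulting identity $P(11,\mathbf e)=P(10,\mathbf e)P(01,\mathbf e)/P(00,\mathbf e)$, valid when the three terms on the right are positive, says that $\mathbf e$ causes no explaining away between the two variables.*

Now let $\mathbf e^1,\dots,\mathbf e^d$ be pieces of evidence that *partition* the outcomes, meaning that each outcome agrees with exactly one of them. The function in Figure 1 determines how the probability of a prefix is distributed among these $d$ events. It uses global lists $H_{t,i}$, for $0\le t<n$ and $1\le i\le d$, which are initially empty.

```
distribute (x : prefix of length t) : vector of d numbers

  if t = n then
     return the vector with entry P(x) at the index i for which
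            x agrees with e^i, and entry 0 elsewhere
  for i := 1 to d do
     let (x^1, y_1), ..., (x^r, y_r) be the pairs in H[t,i]
     if χ(x) = α_1 χ(x^1) + ... + α_r χ(x^r) for some α_1, ..., α_r
        then p_i := y_1^(α_1) · ... · y_r^(α_r)
        else p_i := 0
  if p_1 + ... + p_d = P(x) then return p                       (*)
  w := sum of distribute(xa) over all values a of variable t+1
  for each i with w_i > p_i do add (x, w_i) to H[t,i]
  return w
```

Fig. 1. A function to compute the vector $(P(\mathbf x,\mathbf e^1),\dots,P(\mathbf x,\mathbf e^d))$.

Bounding a search by the dimension of a linear span is a known device, used in Tzeng's equivalence test for probabilistic automata [16] and by learners that predict only when they are certain [17]. Here it does not suffice by itself, because Lemma 11 never certifies that a probability is zero. The test (*) supplies these certificates.

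**Lemma 13** *Let $\mathbf e^1,\dots,\mathbf e^d$ partition the outcomes, and let each be $\mathcal F$-factorizing for $P$. When* **distribute** *is started on the empty prefix, every call returns the vector $(P(\mathbf x,\mathbf e^i))_i$ for its argument $\mathbf x$. There are at most $1+ndq\|\mathcal F\|$ calls.*

**Proof:** We use induction on the order in which calls terminate. We show that each call returns the correct vector, and that each pair $(\mathbf x,y)$ it adds to $H_{t,i}$ satisfies $y=P(\mathbf x,\mathbf e^i)>0$.

This is clear for $t=n$. For $t<n$, Lemma 11 shows that each $p_i$ is either $P(\mathbf x,\mathbf e^i)$ or $0$. Thus
$$p_i\le P(\mathbf x,\mathbf e^i)\ \text{ for all } i,\qquad\text{while}\qquad\sum_iP(\mathbf x,\mathbf e^i)=P(\mathbf x).$$
If the test (*) succeeds, all of these inequalities are equalities, and $p$ is correct. If it fails, then $w$ is correct by induction, and every stored value $w_i>p_i$ is positive.

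It remains to count the calls. When the test fails, we have $w_i>p_i$ for at least one $i$. For every such $i$, the vector $\chi(\mathbf x)$ was outside the span of the vectors of the prefixes in $H_{t,i}$, since otherwise $p_i$ would have been exact. The intervening recursive calls change only lists for lengths greater than $t$. Hence the vectors in each list remain linearly independent, and no list has more than $\|\mathcal F\|$ entries. There are $nd$ lists, and each failed test lengthens one of them. So the test fails at most $nd\|\mathcal F\|$ times, and each failure causes at most $q$ calls.

**Theorem 14** *Let $P$ be given by an oracle for its prefix probabilities, together with an integer $\Lambda$ such that all probabilities are multiples of $1/\Lambda$. Let a family $\mathcal F$ be given such that all evidence is $\mathcal F$-factorizing for $P$. Then, for any evidence $\mathbf e$, the number $P(\mathbf e)$ can be computed exactly with at most $1+n^2q^2\|\mathcal F\|$ oracle queries, in deterministic time polynomial in $n$, $q$, $\|\mathcal F\|$, and $\log\Lambda$.*

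**Proof:** Let $\mathbf e$ assign the values $z_1,\dots,z_m$ to the variables $u_1,\dots,u_m$. We classify outcomes by their first disagreement with $\mathbf e$. This gives a partition consisting of $\mathbf e$ itself and the assignments $(z_1,\dots,z_{j-1},a)$ to $u_1,\dots,u_j$, for $1\le j\le m$ and $a\ne z_j$. It has $d\le1+m(q-1)\le nq$ members. By Lemma 13, the call on the empty prefix returns $P(\mathbf e)$ as one of its entries. Each call makes one oracle query.

We now bound the cost of a call. Gaussian elimination decides membership in the span and finds the $\alpha_j$, which are rational numbers of polynomial length. By Lemma 11, the number $p_i=\prod_jy_j^{\alpha_j}$ is a positive probability, so $\Lambda p_i$ is an integer between $1$ and $\Lambda$. Compute $\sum_j\alpha_j\ln y_j$ to within $1/(8\Lambda)$, and then its exponential to within $1/(8\Lambda)$. This requires polynomially many bits of precision and polynomial time [19]. The result differs from $p_i$ by less than $1/(2\Lambda)$, so rounding to the nearest multiple of $1/\Lambda$ recovers $p_i$ exactly. All other operations are additions and comparisons of such multiples.

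We can now prove our main result.

**Theorem 15** *Given a stable Bayesian network with rational tables and evidence $\mathbf e$, the probability $P(\mathbf e)$ can be computed exactly in deterministic time polynomial in the input length.*

**Proof:** Let $\mathcal F$ consist of $\emptyset$ and the sets $pa(v)\cup\{v\}$, so that $\|\mathcal F\|=N+1$. Let $\mathbf e'$ be any evidence. If $P(\mathbf e')=0$, then $\mathbf e'$ is $\mathcal F$-factorizing with $\psi_\emptyset=0$. Otherwise, Lemma 9 provides tables $\theta'_v$ such that
$$P(\mathbf x,\mathbf e')=P(\mathbf e')\prod_{v\le t}\theta'_v(x_v|\mathbf x_{pa(v)})$$
for all prefixes $\mathbf x$ of length $t$. Hence all evidence is $\mathcal F$-factorizing. The network supplies the oracle and the integer $\Lambda$, and Theorem 14 applies.

Posterior probabilities are quotients of two such numbers. In particular, all tables of the posterior network in Lemma 9 can be computed in polynomial time, after which the posterior can be sampled exactly. It is not even necessary to know which statements are stable.

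**Corollary 16** *Let an integer $k$ and a Bayesian network with rational tables, not necessarily stable, be given. Suppose that its measure satisfies some unknown stable CI structure whose width along $1,\dots,n$ is at most $k$. Then $P(\mathbf e)$ can be computed exactly in time polynomial in the input length and $(nq)^{k+1}$.*

**Proof:** Let $\mathcal F$ consist of all sets of at most $k+1$ variables. Apply the preceding proof to the parent sets that witness the width, using the given network as the oracle.

## 5 Limits of Tractability

Junction tree methods can maximize as efficiently as they can sum. This is not so for stable networks.

**Proposition 17** *Computing the largest probability of an outcome is NP-hard for stable Bayesian networks, even with strictly positive tables, six values per variable, and at most six parents per variable.*

**Proof:** Consider the network of Example 8. In any outcome, the triples with $\phi_T>1$ are pairwise disjoint, since each variable points to at most one triple. Conversely, given pairwise disjoint triples, let their members point to them and let all signs be positive. These triples then have $\phi_T=3/2$, and all other factors are at least $1$. The largest probability is therefore $6^{-n}(3/2)^\mu$, where $\mu$ is the largest number of pairwise disjoint triples in $\mathcal T$. Deciding whether $\mu=n/3$ is the problem of exact cover by 3-sets. It is NP-complete even if no element lies in more than three triples [20, problem SP2].

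Consequently, unless P = NP, Theorem 15 cannot be obtained by efficiently recoding a stable network as a model of bounded treewidth with the same outcome probabilities, for instance by splitting variables.

Next, call a network *$r$-stable* if each local statement remains valid when at most $r$ later variables are added to its conditioning set.

**Proposition 18** *For every fixed $r$, computing $P(\mathbf e)$ is #P-hard for $r$-stable Bayesian networks with at most two parents per variable.*

**Proof:** We reduce from counting the independent sets of a graph $(V,D)$, which is #P-complete [21]. The network has three consecutive groups of variables. The first consists of independent fair bits $x_u$, for $u\in V$. The second has, for each edge $f=uv$, a child $y_f=(x_u,x_v,\rho_1,\dots,\rho_r)$ of $x_u$ and $x_v$, where the $\rho_j$ are fresh fair bits. The third has $r+1$ children of each $y_f$, called its *shares*, with values $\rho_1,\dots,\rho_r$ and $x_ux_v+\sum_j\rho_j \bmod 2$.

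A share is a function of its parent, so its local statement is stable. Given $x_u$ and $x_v$, the variable $y_f$ and its shares are jointly independent of all other variables, so the local statement of $y_f$ is stable as well.

Now observe at most $r$ variables, and consider the likelihood of the observation as a function of $(x_u)_{u\in V}$. It is a product of indicators for the observed $x_u$ and of one factor per edge $f=uv$. If $y_f$ is observed, this factor is a function of $x_u$ times a function of $x_v$. If not, it is constant, because any $r$ shares are uniform and independent of $(x_u,x_v)$. Hence the $x_u$ remain mutually independent, and the network is $r$-stable.

The probability that all shares are $0$ is $2^{-|V|-r|D|}$ times the number of independent sets.

Figure 2 compares the classes of networks considered so far.

| **Problem** | **Unrestricted** | **$r$-stable** | **Stable** | **Bounded treewidth** |
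|---|---|---|---|---|
| Probability of evidence | #P-hard [6] | #P-hard | polynomial | polynomial [7] |
| Most probable outcome | NP-hard | NP-hard | NP-hard | polynomial [4] |

Fig. 2. Complexity of inference in classes of Bayesian networks.

## 6 Approximate Stability and Inference from Data

When a variable has two non-adjacent parents, stability imposes equations on the tables, and estimated tables will usually violate them. In this section, we show that an approximate form of Lemma 9 suffices for approximate inference on typical evidence.

Fix a network with measure $P$ and a list $u_1,\dots,u_m$ of distinct variables to be observed. Let $E_i=\{u_1,\dots,u_i\}$. Let $\mathcal Q$ be the set of measures of all networks with the same parent sets.

**Definition 19** *The network is* $(K,\delta)$-stable *along $u_1,\dots,u_m$ if there are measures $Q_{\mathbf e}\in\mathcal Q$, for $\mathbf e\in dom(E_i)$ and $1\le i\le m$, such that the set of* exceptional *outcomes*
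$$\mathcal X=\{\mathbf x\mid P(\mathbf x)>K\,P(\mathbf x_{E_i})\,Q_{\mathbf x_{E_i}}(\mathbf x)\text{ for some }i\}$$
*has probability at most $\delta$.*

Thus, outside $\mathcal X$, each posterior is at most $K$ times a network on the original graph. By Lemma 9, a stable network is $(1,0)$-stable along every list. The measures $Q_{\mathbf e}$ are not known to the algorithm.

We incorporate the observations one at a time and refit a proposal distribution after each, as in adaptive importance sampling [22] and approximate filtering [23]. To keep the errors from compounding, we fit a function that lies above $P$ on all sampled outcomes, and we bound the mass that it misses by Occam's razor [24].

For a non-negative function $f$ on outcomes, let $|f|=\sum_{\mathbf x}f(\mathbf x)$. Given integers $K,s\ge1$, put
$$b=\lceil\log_2\Lambda\rceil,\qquad L=b+\lceil\log_2K\rceil+1,\qquad R=\lceil L\ln s\rceil+1.$$
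The procedure **cover** takes a multiset $W$ of $s$ outcomes of positive probability and starts with $U=0$. It repeats the following steps until $W$ is empty, and then returns $U$.

(1) Let $Q\in\mathcal Q$ have the relative frequencies in $W$ as its tables, with uniform rows for parent assignments that do not occur.

(2) Let $j$ be the least integer such that $P(\mathbf x)\le2^jQ(\mathbf x)$ for at least $|W|/L$ members $\mathbf x$ of $W$.

(3) Add $2^jQ$ to $U$, and delete these members from $W$.

**Lemma 20** *The function $U$ returned by* **cover** *satisfies $U\ge P$ on $W$. It belongs to a set $\mathcal U$ that does not depend on $W$ and has at most $[(s+1)^N(b+n\log_2s+3)]^R$ elements. If $P\le KZQ^*$ on $W$ for some $Q^*\in\mathcal Q$ and $0<Z\le1$, then $|U|\le4KRZ$.*

**Proof:** The first claim is immediate. There are at most $R$ rounds, since $s(1-1/L)^R<1$. In each round, $Q$ is determined by $N$ counts between $0$ and $s$. On the current $W$ we have $2^{-b}\le P\le1$ and $s^{-n}\le Q\le1$, so $-b\le j\le\lceil n\log_2s\rceil$. This gives the bound on the size of $\mathcal U$.

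For the last claim, let $h=\log_2(KZ)$. Relative frequencies maximize the likelihood within $\mathcal Q$. Hence the mean of $\log_2(P/Q)$ over the current $W$ is at most that of $\log_2(P/Q^*)$, which is at most $h$. Each term $\log_2(P/Q)$ is at least $-b$. By Markov's inequality, a fraction of at least $1/(h+b+1)\ge1/L$ of the terms are at most $h+1$. Thus $j\le h+2$, and each round adds at most $4KZ$ to $|U|$.

We write $\mathrm{tv}$ for total variation distance.

**Theorem 21** *There is a randomized algorithm that takes a Bayesian network with rational tables, a list $u_1,\dots,u_m$, evidence $\mathbf e\in dom(E_m)$, an integer $K\ge1$, and $\varepsilon\in(0,1)$, and returns an outcome with some distribution $\pi_{\mathbf e}$. If the network is $(K,\delta)$-stable along the list, then*
$$\sum_{\mathbf e}P(\mathbf e)\,\mathrm{tv}\big(\pi_{\mathbf e},P(\cdot|\mathbf e)\big)\le\varepsilon+ms\delta.$$
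*Here $s$ is bounded by a polynomial in the input length and $1/\varepsilon$, and the expected running time is at most $K$ times such a polynomial.*

**Proof:** Let $\gamma=\varepsilon/(4m+1)$. Choose $s$ so large that the bound on the size of $\mathcal U$ in Lemma 20 is at most $\gamma e^{\gamma s}$. The logarithm of that bound is polynomial in the input length and $\log s$, so a polynomial $s$ suffices. Let $\tau=\lceil4KRqs/\gamma^2\rceil$.

The procedure **draw**$(U,\mathbf e')$ makes $\tau$ trials. Each trial samples $\mathbf x$ from $U/|U|$, which is a mixture of networks. If $\mathbf x$ agrees with $\mathbf e'$, it is accepted with probability $\min(1,P(\mathbf x)/U(\mathbf x))$. The procedure returns the first $s$ accepted outcomes, and it fails if there are fewer. Let $\nu$ be the restriction of $\min(P,U)$ to the event $\mathbf e'$. A trial is accepted with probability $|\nu|/|U|$. Given success, the returned outcomes are independent with distribution $\nu/|\nu|$.

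Let $\mathbf e_i$ be the restriction of $\mathbf e$ to $E_i$. The algorithm sets $U_0=P$ and
$$U_i=\textbf{cover}(\textbf{draw}(U_{i-1},\mathbf e_i)),\qquad i=1,\dots,m.$$
It returns the first outcome of **draw**$(U_m,\mathbf e)$. If any draw fails, it returns an arbitrary outcome. There are at most $(m+1)\tau$ trials, which gives the running time.

Call a run *good up to $i$* if its first $i$ draws succeed and return no exceptional outcome. In that case, $|U_i|\le4KRP(\mathbf e_i)$. This is trivial for $i=0$ and follows from Lemma 20 otherwise. Let the random variable $g(\mathbf e_i)$ be the mass of $\min(P,U_i)$ on the event $\mathbf e_i$ if the run is good up to $i$, and $0$ if not. Its distribution depends on $\mathbf e$ only through $\mathbf e_i$.

Fix $\mathbf e_{i-1}$, and condition on a run that is good up to $i-1$. Let $\mathbf e_i$ extend $\mathbf e_{i-1}$, and let $\nu$ be the restriction of $\min(P,U_{i-1})$ to $\mathbf e_i$. We claim that
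$$\mathbb E\,g(\mathbf e_i)\ge(1-3\gamma)|\nu|-\gamma P(\mathbf e_{i-1})/q-sP(\mathcal X,\mathbf e_i).\tag{1}$$
This is trivial if $|\nu|\le\gamma P(\mathbf e_{i-1})/q$. Otherwise, each trial is accepted with probability at least $\gamma/(4KRq)$, and we exclude three events.

(a) The draw fails. The expected number of trials needed for $s$ acceptances is at most $\gamma\tau$, so this has probability at most $\gamma$.

(b) The draw returns an exceptional outcome. This has probability at most $sP(\mathcal X,\mathbf e_i)/|\nu|$.

(c) The draw succeeds, and some $U\in\mathcal U$ with $\nu\{P>U\}>\gamma|\nu|$ satisfies $U\ge P$ on all $s$ outcomes. For a fixed $U$ this has probability at most $e^{-\gamma s}$, so in total it has probability at most $\gamma$.

If none of these events occurs, then $g(\mathbf e_i)\ge\nu\{P\le U_i\}\ge(1-\gamma)|\nu|$. This proves (1).

The numbers $|\nu|$ for the at most $q$ extensions of $\mathbf e_{i-1}$ add up to $g(\mathbf e_{i-1})\le P(\mathbf e_{i-1})$. Let $G_i=\sum_{\mathbf e_i}\mathbb E\,g(\mathbf e_i)$. Summing (1) and averaging over runs gives $G_i\ge G_{i-1}-4\gamma-s\delta$. Since $G_0=1$, we obtain $G_m\ge1-4m\gamma-ms\delta$.

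Finally, let $P(\mathbf e)>0$, and condition on the first $m$ rounds. Suppose that $g(\mathbf e)>\gamma P(\mathbf e)$, and let $\nu$ be the restriction of $\min(P,U_m)$ to $\mathbf e$. As in (a), the last draw succeeds with probability at least $1-\gamma$. Both the output distribution and $P(\cdot|\mathbf e)$ are then bounded below by $(1-\gamma)\nu/P(\mathbf e)$. Their distance is therefore at most $1+\gamma-g(\mathbf e)/P(\mathbf e)$. This bound is trivially valid when $g(\mathbf e)\le\gamma P(\mathbf e)$. By convexity of $\mathrm{tv}$, the sum in the theorem is at most $1+\gamma-G_m\le\varepsilon+ms\delta$.

**Corollary 22** *Let $P$ be the measure of a stable Bayesian network with known parent sets and unknown tables, let $E\subseteq S$, and let $\varepsilon\in(0,1)$. Given independent samples from $P$ and evidence $\mathbf e\in dom(E)$, one can draw an outcome from a distribution $\pi_{\mathbf e}$ such that, in expectation over the samples,*
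$$\sum_{\mathbf e}P(\mathbf e)\,\mathrm{tv}\big(\pi_{\mathbf e},P(\cdot|\mathbf e)\big)\le\varepsilon.$$
*The number of samples and the expected running time are polynomial in $N$ and $1/\varepsilon$.*

**Proof:** Let $\hat P$ be the network estimated from $M$ samples by adding one to every count, and let $\eta=\mathrm{tv}(P,\hat P)$. We recall the standard bound on $\eta$. A binomial variable $Y$ with parameters $r$ and $p>0$ satisfies $\mathbb E[1/(Y+1)]\le1/((r+1)p)$. Suppose that a table row $\theta$ with $a$ entries is estimated from $r$ observations. By Jensen's inequality, its expected Kullback–Leibler error is at most
$$\ln\mathbb E\sum_x\frac{\theta(x)^2}{\hat\theta(x)}\le\ln\frac{r+a}{r+1}\le\frac a{r+1}.$$
The divergence of $\hat P$ from $P$ is the sum of the row errors, weighted by the probabilities of their parent assignments. Applying the binomial bound to $r$ shows that its expectation is at most $N/(M+1)$. By Pinsker's inequality, $\mathbb E\,\eta\le\sqrt{N/M}$.

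List $E$ as $u_1,\dots,u_m$. For $\mathbf e'\in dom(E_i)$ with $P(\mathbf e')>0$, let $Q_{\mathbf e'}=P(\cdot|\mathbf e')$, which is in $\mathcal Q$ by Lemma 9. Choose the other $Q_{\mathbf e'}$ arbitrarily. With $K=4$, an outcome is not exceptional for $\hat P$ if
$$\hat P(\mathbf x)\le2P(\mathbf x)\qquad\text{and}\qquad P(\mathbf x_{E_i})\le2\hat P(\mathbf x_{E_i})\ \text{ for all } i.$$
Under $\hat P$, the first condition fails with probability at most $2\eta$, and each of the others with probability at most $\eta$. Hence $\hat P$ is $(4,(m+2)\eta)$-stable.

Apply Theorem 21 to $\hat P$ with accuracy $\varepsilon/2$. The sum to be bounded is the total variation distance between the joint distributions $P(\mathbf e)\pi_{\mathbf e}(\mathbf x)$ and $P(\mathbf e,\mathbf x)$. Replacing $P$ by $\hat P$ moves each of them by at most $\eta$. The sum is thus at most $\varepsilon/2+(2+ms(m+2))\eta$. The tables of $\hat P$ have total length $O(N\log(M+N))$, so $s$ is polynomial in $N$, $1/\varepsilon$, and $\log M$. A polynomial $M$ therefore makes the expectation of the second term at most $\varepsilon/2$.

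## 7 Discussion and Future Work

We have shown that stable conditional independence has a computational use beyond the concise storage of CI statements. If the statements that define a Bayesian network are stable, then its tables support exact inference in polynomial time. For CI structures of Markov networks, this recovers the tractability of bounded treewidth. For general stable CI structures, treewidth is replaced by a width that can be constant while the treewidth is linear in the number of variables. This gives a positive answer to the inference challenge of [1] for structures of bounded width, when the measure is presented as a Bayesian network along an order that attains the bound.

Several questions remain. We do not know how to find an order of small width efficiently for a general stable CI structure, and Corollary 22 learns the tables of a network but not its graph. We also do not claim that bounded width is necessary for tractability outside the class of Markov networks. It would be interesting to know whether Theorem 21 has an analogue for worst-case evidence. Lastly, we have not tried to optimize the polynomials in our bounds, and the practical behavior of the function in Figure 1 deserves experimental study.
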